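# INTEGRALITY GAPS AND HARDNESS FOR NETWORK DESIGN WITH MIXED NODE AND EDGE CONNECTIVITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general survivability model of Grötschel and Monma asks for a cheapest network in which prescribed pairs of nodes keep up to $d$ edge-disjoint paths after the failure of up to $k$ nodes. Without node failures, its linear relaxation is accurate within a factor of two. It is shown here that one pair and one node failure already produce an integrality gap of $\Omega(\sqrt{d/\log d})$. Unless NP has quasi-polynomial algorithms, the same case cannot be approximated within $2^{\log^{1-\varepsilon}N}$, where $N$ counts nodes and edges. For fixed $k$ the gap reaches $\Omega((d/\log d)^{k/(k+2)})$, and for $k\ge\log_2d$ it reaches $\Omega(k+d/\log^5d)$. The bounds in terms of $d$ survive all cutting planes that are valid for a single failure set. A rounding procedure gives the upper bound $O((k+d)\log^8N)$. Thus, for $k\ge\log_2d$, the worst gap of the model is determined up to a power of $\log N$.

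## 1. Introduction

A survivable communication network must withstand the loss of offices as well as the loss of links. Grötschel and Monma (1990) proposed an integer program in which the designer sets a separate tolerance for each kind of failure. They wanted linear relaxations that give good lower bounds on the cost of a network, and they studied the associated polytopes for pure edge connectivity and pure node connectivity.

Much has since been learned about these two special cases. To our knowledge, the strength of the relaxation of the general model has remained undetermined. It is natural to expect that a few node failures change little. The relaxation is within a factor of two for edge requirements of any size, and if only one pair of nodes has a requirement, both pure problems reduce to minimum-cost flow.

We show that this expectation is wrong. The failure of one node can rewire the part of the network that matters for the last required path, and the failure of several nodes can select among very many such wirings. With logarithmically many node failures, the relaxation for one pair is nearly as weak as the size of the graph permits.

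In §2 we state the model and the results and discuss earlier work. Section 3 contains the construction on which the negative results rest. It is used in §4 to obtain the integrality gaps, also for strengthened relaxations, and in §5 to prove hardness of approximation. Section 6 gives the upper bound.

## 2. The model and the results

Let $G=(V,E)$ be an undirected graph with nonnegative edge costs $c$. Parallel edges are allowed. Put $N=|V|+|E|$ and $[m]=\{1,\dots,m\}$. We write $\delta(S)$ for the cut induced by a node set $S$, and $x(F)$ for $\sum_{e\in F}x_e$. Every pair $s,t$ of distinct nodes has nonnegative integer requirements $r_{st}$, $d_{st}$ and $k_{st}\le|V|-2$. The model is

**(2.1)** minimize $c^Tx$ subject to

- (i) $x(\delta(S))\ge r_{st}$ for all $s,t$ and all $S$ with $s\in S\subseteq V\setminus\{t\}$;
- (ii) $x(\delta_{G-Z}(S))\ge d_{st}$ for all $s,t$, all $Z\subseteq V\setminus\{s,t\}$ with $|Z|\le k_{st}$, and all $S$ with $s\in S\subseteq V\setminus(Z\cup\{t\})$;
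- (iii) $0\le x_e\le1$ for all $e\in E$;
- (iv) $x$ integral.

Grötschel and Monma list (ii) only for $|Z|=k_{st}$; those rows imply the others.

The *gap* of a feasible instance is its optimum value divided by the optimum value without (iv), with $0/0=1$. Let $\Gamma(k,d,N)$ be the supremum of the gaps of instances of size at most $N$ in which all $k_{st}\le k$ and all $d_{st}\le d$. The numbers $r_{st}$ are unrestricted. In a *one-pair instance*, $r=0$ and exactly one pair has $d_{st}>0$. We then write $k$ and $d$ for the requirements of that pair.

**THEOREM 2.2.** *For all integers $k\ge1$ and $m\ge2$ there is a feasible one-pair instance with $k$ node failures and $0/1$ costs whose gap is at least $m^k/2$. It satisfies $N=O(d)$ and*
$$d=O(m^2\log m)\ \text{ if }k=1,\qquad d=O(k^5m^{k+2}\log m)\ \text{ in general}.$$
*For this instance, the gap remains*

- (a) *at least $m^k/2$ if, for each failure set $Z$ separately, the rows* (ii) *for $Z$ together with* (iii) *are replaced by their integer hull;*
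- (b) *at least $m^k/4$ at level $m^k$ of the Sherali–Adams hierarchy;*
- (c) *at least $m^k/(4\ell+4)$ at level $\ell$ of the Lasserre hierarchy.*

**THEOREM 2.3.** *Let $\varepsilon>0$. Unless* $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$*, no polynomial-time algorithm approximates one-pair instances with $k=1$, where $d$ is part of the input, within the factor $2^{\log^{1-\varepsilon}N}$.*

**THEOREM 2.4.** *For $d\ge1$ we have $\Gamma(k,d,N)=O((k+d)\log^8N)$. For fixed $k$, a solution within this factor of the linear programming bound can be found in expected polynomial time.*

**COROLLARY 2.5.** *There is a constant $C$ such that the following hold for $k\ge1$, $d\ge2$ and $N\ge C(k+d)$.*

- (a) $\Gamma(1,d,N)=\Omega(\sqrt{d/\log d})$.
- (b) *For fixed $k$,* $\Gamma(k,d,N)=\Omega((d/\log d)^{k/(k+2)})$.
- (c) *For $k\ge\log_2d$,*
$$\Omega(k+d/\log^5d)\le\Gamma(k,d,N)\le O((k+d)\log^8N).$$

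No gap exceeds $N$. Indeed, the edges with $x_e<1/N$ contribute less than one to any row, so the other edges form a feasible network. For $m=2$, Theorem 2.2 gives one-pair instances with gap $\Omega(N/\log^5N)$.

We now describe earlier work. Jain (2001) proved that the gap is at most two when there are no node failures. Fleischer, Jain, and Williamson (2006) obtained the same approximation ratio for node connectivity requirements up to two.

General node connectivity corresponds to $d=1$. For it, Chuzhoy and Khanna (2012) gave an $O(k^3\log N)$-approximation. Kortsarz, Krauthgamer, and Lee (2004) proved hardness of the strength stated in Theorem 2.3, and Chakraborty, Chuzhoy, and Khanna (2008) found gaps polynomial in $k$. These negative results need many pairs and many node failures.

Hardness for one pair is known in other models. Examples are edges with unequal capacities (Chakrabarty, Krishnaswamy, Li, and Narayanan (2013)) and directed graphs with specified vulnerable arcs (Adjiashvili, Hommelsheim, Mühlenthaler, and Schaudt (2020)). In (2.1) the graph is undirected, all capacities are one, and every node other than $s$ and $t$ may fail.

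Chekuri and Jain (2024) gave approximations for explicitly listed sets of failing edges, with ratios polynomial in $\log N$ and in the size of these sets. The sources of the techniques behind Theorem 2.4 are named in §6.

## 3. Switching networks

A *switching network* consists of

- a node set $U$ with two terminals $s,t$;
- a set $E_0$ of *free* edges and a set $P$ of *paid* edges on $U$;
- $k\ge1$ *banks*, where bank $j$ is a list $M_{j,1},\dots,M_{j,m}$ of perfect matchings of a set $U_j\subseteq U\setminus\{s,t\}$.

Here $m\ge2$, the sets $U_j$ are disjoint, and the matching edges are additional to $E_0\cup P$.

A *setting* is a vector $\sigma\in[m]^k$. It defines the graph
$$G_\sigma=(U,\;E_0\cup M_{1,\sigma_1}\cup\dots\cup M_{k,\sigma_k}).$$
A set of paid edges is *sufficient* if adding it to $G_\sigma$ connects $s$ to $t$, for every $\sigma$. The sufficient sets are the $0/1$ solutions of

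**(3.1)** $x(\delta(S)\cap P)\ge1$ whenever $s\in S\subseteq U\setminus\{t\}$ and, for some $\sigma$, no edge of $G_\sigma$ leaves $S$.

This is a succinct form of the bulk-robust path problem of Adjiashvili, Stiller, and Zenklusen (2015), since $km$ matchings describe $m^k$ scenarios. The next result shows that the uniform node failures of (2.1) can simulate it exactly. As in the two hardness proofs for one pair cited above, edges of cost zero will supply all but the last part of the required flow.

**PROPOSITION 3.2.** *Given a switching network with $u=\max_j|U_j|$, one can construct in polynomial time a one-pair instance with $k$ node failures and edge set $P\cup H$ that has the following properties.*

- (a) *The edges of $H$ have cost zero. If their variables are fixed at $1$, the rows* (ii) *whose right-hand sides remain positive are exactly the inequalities* (3.1).
- (b) *We have $d=O(k^2m^2(u+1))$, and $d=O(m(u+m))$ if $k=1$.*
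- (c) *We have $N=O(d+|U|+|E_0|+|P|)$.*

*Proof.* Put $A=u+1$ and $R=A+m$. Start with the graph $(U,E_0\cup P)$ and add a *hub* $z_{j,i}$ for every matching $M_{j,i}$. Then do the following.

1. For every edge $vv'\in M_{j,i}$, add a *switch node*. Join it to $v$ and to $v'$ by one edge each, and to $z_{j,i}$ by two edges.
2. Join every node of every $U_j$ to $t$ by $m-1$ edges.
3. For every two hubs from different banks, add a *guard node*. Join it to each of these two hubs, and to $t$, by $A$ edges.
4. Join every hub to $t$ by $R$ edges.
5. Join every hub to $s$ by as many edges as its degree after step 4.

Let $H$ consist of $E_0$ and all new edges. Define $d$ by
$$d-1=(m-1)\sum_j|U_j|+k(m-1)R+\binom k2(m^2-1)A.$$
Parts (b) and (c) follow by counting.

To prove (a), let $Z\subseteq V\setminus\{s,t\}$ with $|Z|\le k$. Suppose $Z$ contains $n_j$ hubs of bank $j$, and put $n=\sum_jn_j$. We pack the following $[s,t]$-paths in $H$, each starting with an edge from $s$ to a hub outside $Z$:

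- for every hub outside $Z$, $R$ paths that go directly from that hub to $t$;
- for every guard adjacent to a hub outside $Z$, $A$ paths through that guard;
- for every $v\in U_j$, $\min\{m-n_j,m-1\}$ paths of the form $s$, hub, switch node, $v$, $t$, through different hubs of bank $j$.

The multiplicities in steps 1–5 allow these paths to be edge-disjoint. Write $e_j=\max\{n_j-1,0\}$. The number of paths is
$$d-1+(k-n)R+A\Bigl(\binom k2-\sum_{j<j'}n_jn_{j'}\Bigr)-\sum_je_j|U_j|.$$
We have $A>|U_j|$ and
$$\sum_{j<j'}n_jn_{j'}=\binom n2-\sum_j\binom{n_j}2\le\binom k2-\sum_je_j.$$
So there are at least $d-1+(k-n)R+\sum_je_j$ paths.

A node other than $s$, $t$ or a hub lies on at most $\max\{A,m-1,2\}\le R-1$ of these paths, and $Z$ contains at most $k-n$ such nodes. Hence at least
$$d-1+(k-n)+\sum_je_j$$
paths avoid $Z$. Thus $H$ alone satisfies all rows for $Z$, unless $Z$ consists of exactly one hub from each bank.

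Now let $Z=\{z_{1,\sigma_1},\dots,z_{k,\sigma_k}\}$. Our $d-1$ paths use no edge of $E_0$ and no switch node of a failed hub. So $H-Z$ contains these paths and, edge-disjoint from them, a subdivision of $G_\sigma$. Every $[s,t]$-cut of $G-Z$ therefore contains at least $d-1$ edges of $H$. If it contains exactly $d-1$, then no edge of $G_\sigma$ crosses it, and its row is one of the inequalities (3.1).

Conversely, let $s\in S\subseteq U\setminus\{t\}$, and suppose no edge of $G_\sigma$ leaves $S$. Extend $S$ by

- all surviving hubs;
- all guards and switch nodes adjacent to a surviving hub;
- all remaining switch nodes whose two neighbors in $U$ lie in $S$.

We count the edges of $H-Z$ in the resulting cut. A node $v\in U_j\cap S$ contributes its $m-1$ edges from step 2. A node $v\in U_j\setminus S$ contributes its $m-1$ edges to switch nodes of surviving hubs. The hubs contribute $k(m-1)R$ edges and the guards $\binom k2(m^2-1)A$. No other edge of $H-Z$ is cut. The total is $d-1$, so the row of this cut is the inequality (3.1) for $S$. ∎

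*Remark 3.3.* The proof remains valid if every edge of $H$ is subdivided, because a subdividing node lies on at most one packed path. Theorems 2.2 and 2.3 therefore hold for simple graphs.

## 4. The size of the gap

Fix $k$ and $m$, and put
$$Q=m^k,\qquad q=(16k+1)Q,\qquad L=4k\lceil\log_2q\rceil.$$
For $l\in[L]$, $j\in[k]$ and $i\in[m]$, let $\pi_{l,j,i}$ be a permutation of $[q]$, to be chosen below.

We build a switching network from *layers*. Each layer has $q$ input nodes and $q$ output nodes, both numbered by $[q]$. The layers are placed in series: a free edge joins output $y$ of each layer to input $y$ of the next. Free edges also join $s$ to the inputs of the first layer, and the outputs of the last layer to $t$.

There are $L$ *stages* of $2k+1$ layers each. Stage $l$ consists of the following, in this order:

- one layer for each of the banks $1,\dots,k$, in which $M_{j,i}$ joins input $y$ to output $\pi_{l,j,i}(y)$;
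- one layer in which paid edge number $y$, of cost one, joins input $y$ to output $y$;
- one layer for each of the banks $k,\dots,1$, in which $M_{j,i}$ joins input $y$ to output $\pi_{l,j,i}^{-1}(y)$.

Thus $|U_j|=4Lq$. For every setting $\sigma$, the graph $G_\sigma+P$ consists of $q$ internally disjoint $[s,t]$-paths, which we call the *lanes* of $\sigma$. The lane that starts at input $y$ uses, in stage $l$, paid edge number
$$\pi_{l,k,\sigma_k}\circ\dots\circ\pi_{l,1,\sigma_1}(y).$$
A set of paid edges is sufficient exactly when it contains the paid edges of some lane of every setting.

Random permutations are a familiar source of gap examples; see, for instance, Dinitz and Wilfong (2011). Here the $m^k$ settings share only $km$ permutations per stage, so they are far from independent. We deal with this by treating one bank at a time.

**PROPOSITION 4.1.** *The permutations can be chosen so that every sufficient set has at least $LQ/2$ edges.*

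*Proof.* For $0\le j\le k$, a *$j$-family* is a map $f:[m]^j\to[q]$. Define
$$\nu(f)=\sum_{l=1}^L\bigl|\{\pi_{l,j,\sigma_j}\circ\dots\circ\pi_{l,1,\sigma_1}(f(\sigma)):\sigma\in[m]^j\}\bigr|.$$
A $0$-family has $\nu(f)=L$. A $k$-family selects one lane of each setting, and $\nu(f)$ is the number of paid edges on these lanes. For $j\ge1$, fixing $\sigma_j=i$ turns a $j$-family $f$ into a $(j-1)$-family $f_i$.

We shall choose the permutations so that, for every $j\ge1$ and every $j$-family $f$,

**(4.2)** $\qquad\displaystyle \nu(f)\ge\sum_{i=1}^m\nu(f_i)-\frac{Lm^j}{2k}.$

Induction on $j$ then gives $\nu(f)\ge Lm^j(1-j/(2k))$, and the case $j=k$ is the assertion.

Choose all permutations uniformly and independently. Fix $j$ and $f$, and condition on the permutations of banks $1,\dots,j-1$. The sum $\sum_i\nu(f_i)\le Lm^j$ counts distinct triples $(l,i,y)$, and $\nu(f)$ counts the distinct pairs $(l,\pi_{l,j,i}(y))$ obtained from them.

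Reveal the values $\pi_{l,j,i}(y)$ one at a time. At most $Q$ values are revealed in each stage. So each value is uniform on a set of at least $q-Q=16kQ$ numbers, and it repeats an earlier value of its stage with conditional probability at most $1/(16k)$.

Put $\tau=Lm^j/(2k)=2m^j\lceil\log_2q\rceil$. If (4.2) fails, there are at least $\tau$ repetitions. The probability of this is at most
$$\binom{Lm^j}{\tau}(16k)^{-\tau}\le(e/8)^\tau\le q^{-2m^j}.$$
There are $q^{m^j}$ families for each $j$. Hence (4.2) fails somewhere with probability at most $\sum_{j=1}^kq^{-m^j}<1$. ∎

*Proof of Theorem 2.2.* Apply Proposition 3.2 to this network. Since $u=4Lq=O(k^3m^k\log m)$ and the network has size $O(ku)=O(d)$, the bounds on $d$ and $N$ follow. By Proposition 4.1, every integral solution costs at least $LQ/2$.

Every cut in (3.1) contains a paid edge from each lane of its setting. So every row (3.1) has the form $x(D)\ge1$ with $|D|\ge q$. The vector $x^*$ with value $1$ on $H$ and $1/q$ on $P$ is therefore feasible for the relaxation. Its cost is $L$, so the gap is at least $Q/2$.

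(a) Fix $Z$. If $Z$ has one hub from each bank, let $\sigma$ be the corresponding setting. Otherwise let $\sigma$ be arbitrary. The set $H$, together with the paid edges of any one lane of $\sigma$, satisfies all rows for $Z$. The average of these $q$ incidence vectors is $x^*$.

For (b) and (c) we use the standard device of a product distribution. Let $x$ be random, equal to $1$ on $H$, and independently equal to $1$ with probability $p$ on each paid edge. Its expected cost is $pqL$. Rows other than (3.1) hold for every outcome. The moments of $x$ therefore give a point of the lifted relaxation, provided that

**(4.3)** $\qquad\mathbb E[(x(D)-1)g^2]\ge0$

for all rows (3.1) and all multipliers $g$ of the hierarchy. At level $\ell$, the multipliers are the products of at most $\ell$ factors $x_e$ or $1-x_e$ for Sherali and Adams (1990), and all polynomials of degree at most $\ell$ for Lasserre (2001).

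(b) Take $p=2/q$ and $\ell=Q\le q/2$. Here $g$ is $0/1$-valued. Conditioning on $g=1$ fixes at most $\ell$ variables, so the conditional mean of $x(D)$ is at least $(q-\ell)p\ge1$. This proves (4.3), and the cost is $2L$.

(c) Take $p=(2\ell+2)/q$. We may assume $p<1$, since otherwise the claimed bound is less than one. We may also take $g$ multilinear in the paid variables. Write $\|g\|^2=\mathbb E[g^2]$. Let $g_e$ be $g$ with $x_e$ set to $1$, and let $\partial_eg$ be the derivative with respect to $x_e$. From $g=g_e-(1-x_e)\partial_eg$ we get $\|g\|^2\le2\|g_e\|^2+2(1-p)\|\partial_eg\|^2$. Hence
$$\mathbb E[x_eg^2]=p\|g_e\|^2\ge\tfrac p2\|g\|^2-p(1-p)\|\partial_eg\|^2.$$
Expanding $g$ in the orthonormal basis of products of the functions $(x_e-p)/\sqrt{p(1-p)}$ shows that $\sum_ep(1-p)\|\partial_eg\|^2\le\ell\|g\|^2$. Summing over $e\in D$ gives
$$\mathbb E[x(D)g^2]\ge(pq/2-\ell)\|g\|^2=\|g\|^2.$$
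This proves (4.3), and the cost is $(2\ell+2)L$. ∎

The node partition inequalities of Grötschel and Monma are each derived for one fixed set of failed nodes. Part (a) shows that no class of inequalities derived in that way can close the gap of the general model.

*Proof of Corollary 2.5, given Theorem 2.4.* We may assume that $d$ is large when proving the bounds in terms of $d$. For (a) and (b), take the largest $m$ for which the requirement in Theorem 2.2 is at most $d$.

For (c), take $m=2$ and the largest number $k'$ of node failures for which the requirement is at most $d$. Then $k'\le\log_2d\le k$ and $2^{k'}=\Omega(d/\log^5d)$. For the term $\Omega(k)$ we use a familiar example. Join $s$ to $t$ by $2k$ paths of length two with unit costs, and set $k_{st}=k$ and $d_{st}=1$. The vector with all entries $1/k$ is feasible and costs $4$, whereas an integral solution costs at least $2(k+1)$. ∎

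## 5. One node failure

With one bank, the restriction to perfect matchings costs only a polynomial factor. Let $T_1,\dots,T_m$ be arbitrary edge sets on $U$. For each $i$ and each edge $vw\in T_i$, introduce four new nodes $v',w',v'',w''$ and the free edges $vv'$ and $ww'$. Put $v'w'$ and $v''w''$ into the $i$th matching, and put $v'v''$ and $w'w''$ into every other matching. These nodes connect $v$ to $w$ in setting $i$ and are dead ends in all other settings. Proposition 3.2 now gives the following.

**COROLLARY 5.1.** *Given paid edges $P$ and edge sets $T_1,\dots,T_m$, $m\ge2$, on a node set containing $s$ and $t$, one can construct in polynomial time a one-pair instance with $k=1$ and further edges $H$ of cost zero, such that for $F\subseteq P$ the set $F\cup H$ is feasible if and only if every $F\cup T_i$ contains an $[s,t]$-path.*

*Proof of Theorem 2.3.* We use the minimization form of Label Cover, also called Min-Rep. An instance consists of a bipartite graph, a label set $\Sigma$, and a map $\varphi_{ab}:\Sigma\to\Sigma$ for each edge $ab$, where $a$ is in the left class. One must choose as few node–label pairs as possible so that, for every edge $ab$, some pairs $(a,\lambda)$ and $(b,\varphi_{ab}(\lambda))$ are both chosen. For every $\varepsilon>0$, instances of size $n$ cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$. This follows from Raz (1998); see Kortsarz (2001).

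For every pair $(v,\lambda)$, take a paid edge $v_\lambda^-v_\lambda^+$ of cost one. These edges are disjoint. For every edge $ab$, let $T_{ab}$ consist of the edges
$$s\,a_\lambda^-,\qquad a_\lambda^+\,b_{\varphi_{ab}(\lambda)}^-,\qquad b_\lambda^+\,t\qquad(\lambda\in\Sigma).$$

An $[s,t]$-path in $P\cup T_{ab}$ must begin $s,a_\lambda^-,a_\lambda^+,b_\mu^-$ with $\mu=\varphi_{ab}(\lambda)$. From there, any other node $a_{\lambda'}^+$ leads only back to $s$. So the path ends $b_\mu^+,t$. Thus $F\cup T_{ab}$ contains an $[s,t]$-path exactly when the pairs chosen by $F$ satisfy the condition for $ab$.

Corollary 5.1 therefore gives a reduction that preserves the cost of solutions. It increases the size only polynomially, and $\varepsilon$ is arbitrary. ∎

*Remark 5.2.* Given a $0/1$ matrix, take disjoint paid edges $e^-e^+$ for its columns. Let $T_i$ consist of the edges $se^-$ and $e^+t$ for the columns that have a one in row $i$. Corollary 5.1 then shows that every set covering polytope is affinely isomorphic to a face of the integer polytope of a one-pair instance with $k=1$.

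## 6. An upper bound

Theorem 2.4 will follow from a rounding statement that does not mention requirements. Throughout this section, constants in the $O$-notation are absolute.

**THEOREM 6.1.** *Given $G$ and a nonnegative rational vector $y\in\mathbb R^E$, one can sample in expected polynomial time a set $F\subseteq E$ with $\Pr[e\in F]=O(\log^8N)\,y_e$ for all $e$, such that the following holds with probability at least $3/4$. For all $W\subseteq V\cup E$ and all distinct $s,t\in V\setminus W$, if every $[s,t]$-cut of $G-W$ has $y$-weight at least $|W|+1$, then $s$ and $t$ are connected in $(V,F)-W$.*

The proof combines two known techniques. The first rounds a fractional network by means of the trees of Räcke (2008) and the method of Garg, Konjevod, and Ravi (2000). It was used for edge failures by Chalermsook, Grandoni, and Laekhanukit (2015), by Chen, Laekhanukit, Liao, and Zhang (2022), and by Chekuri and Jain (2024). The second is a hierarchy of separators in which a small failure set affects few clusters. It comes from work on connectivity oracles and labels by Duan and Pettie (2016) and by Long, Pettie, and Saranurak (2024). We prove the versions that we need. To avoid confusion with $E$, edges of auxiliary graphs are called *links*.

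**PROPOSITION 6.2.** *Let $J$ be obtained from a connected graph by attaching pendant vertices, called ports. Suppose that the link capacities are positive integers, and that they and the size of $J$ are at most $N^{O(1)}$. There is a measure on the connected subgraphs of $J$ with at least one link, called pieces, such that*

- (a) *the pieces containing a given link have mass $O(\log^4N)$ times its capacity;*
- (b) *the pieces containing a given port have mass $O(\log^3N)$ times the capacity of its link;*
- (c) *for any two disjoint sets of ports, the pieces meeting both have mass at least the maximum flow value between the sets.*

*The measure has polynomial total mass and can be sampled in polynomial time.*

*Proof.* First let $J$ be a tree. Repeatedly deleting centroids gives rooted subtrees $(J_v,v)$ such that every link lies in $O(\log N)$ of them, and every path lies in some $J_v$ and passes through $v$. Let $\theta$ range over $1,2,\dots,2^{D-1}$, where $D=O(\log N)$ and $2^D$ exceeds the total capacity.

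Fix $v$ and $\theta$. For a vertex $a\ne v$ of $J_v$, round the least capacity on the path from $v$ to $a$ up to a power of two, call it $\kappa(a)$, and put $p(a)=\min\{1,\kappa(a)/\theta\}$. Put $p(v)=1$. The function $p$ takes at most $D$ values. Grow a random subtree from $v$, keeping each child $a$ of a kept vertex $a'$ independently with probability $p(a)/p(a')$. Then $a$ is kept with probability $p(a)$.

Suppose $J_v$ carries a flow of value $\theta$ from $v$ to a set $S$, and let $g_a$ be the fraction that ends at $a\in S$. The fractions at or below any vertex $b$ sum to at most $p(b)$. The variable
$$\xi=\sum_{a\in S\text{ kept}}g_a/p(a)$$
has mean one and second moment $\sum_{a,a'}g_ag_{a'}/p(a\wedge a')$, where $a\wedge a'$ is the lowest common ancestor.

Fix $a$ and a value $\eta$. All $a'$ with $p(a\wedge a')=\eta$ lie at or below the highest ancestor of $a$ with value $\eta$, so their fractions sum to at most $\eta$. Hence $\mathbb E[\xi^2]\le D$, and the subtree meets $S$ with probability at least $1/D$.

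A piece for $(v,\theta)$ is the union of $2D$ independent such subtrees. If each of two sets can receive flow $\theta$ from $v$, this piece meets both with probability at least $1-2e^{-2}>1/2$. Give its distribution total mass $4\theta$, sum over all $v$ and $\theta$, and discard pieces without links. Each $(v,\theta)$ loads a link with at most $16D$ times its capacity. So the total factor is $O(\log^3N)$.

For (c), decompose an integral maximum flow into unit paths, and assign each path to a subtree $J_v$ that contains it and whose root it meets. If $f\ge1$ paths are assigned to $v$, choose $\theta\le f<2\theta$. The pieces for $(v,\theta)$ that meet both sets have mass at least $2\theta>f$. Summing over $v$ proves (c) for trees.

In general, let $J'$ be $J$ without its ports. By the theorem of Räcke (2008) (see also Williamson and Shmoys (2011), Chapter 15), one can compute a probability distribution on trees with the vertex set of $J'$ that has the following properties. Each tree link has the capacity of the cut that it defines in $J'$, and it is assigned a path of $J'$ between its ends. For every link of $J'$, the expected total capacity of the tree links whose paths use it is $O(\log N)$ times its own capacity.

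Attach the ports to each tree. Every flow between ports in $J$ can then be routed in the tree. Average the measures for these trees, and replace tree links by their paths. This costs a factor $O(\log N)$ in (a) and nothing in (b) or (c). ∎

**PROPOSITION 6.3.** *Let $C$ be the vertex set of a connected graph, $|C|\le N$, with vertex weights $w\in[1/N,1]$. One can find in expected polynomial time a nonempty set $K\subseteq C$, and random $[a,b]$-paths $P_{ab}$ for all $a,b\in K$, such that every component of $C\setminus K$ has at most $|C|/2$ vertices and*

**(6.4)** $\qquad\displaystyle\sum_{a,b\in K}\frac{w(a)w(b)}{w(K)}\Pr[u\in P_{ab}]\le\gamma\,w(u)\quad\text{for all }u\in C,$

*where $\gamma=O(\log N)$.*

*Proof.* We use the approximate max-flow min-cut theorem for vertex capacities (Leighton and Rao (1999); Feige, Hajiaghayi, and Lee (2008)). For a suitable $\gamma=O(\log N)$ and any nonempty $K$, it yields either paths satisfying (6.4), or a partition $C=A\cup S\cup A'$ with $S\neq\emptyset$, with no link between $A$ and $A'$, and with
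$$w(S)\le\tfrac12\min\{w(K\cap(A\cup S)),\;w(K\cap(A'\cup S))\}.$$

Start with $K=C$. If a partition is returned, name its sides so that $|A|\le|A'|$, and replace $K$ by $(K\cap A')\cup S$. Every new component lies in $A$ or in an old component, so the size condition is preserved. The weight of $K$ falls by $w(K\cap(A\cup S))-w(S)\ge w(S)\ge1/N$. Hence the process stops after at most $N^2$ steps. ∎

*Proof of Theorem 6.1.* We use two parameters, $\alpha=O(\log^2N)$ and $\rho=O(\log^4N)$. Both are at least one and are fixed below.

Replace $y_e$ by $(\alpha/N)\lfloor2N\min\{y_e,N\}\rfloor$, and delete the edges whose new value is zero. This multiplies each value by at most $2\alpha$. A cut that had weight at least $|W|+1$ now has weight at least $\alpha(|W|+1)$. From here on, $y$ denotes the new vector.

Let $B$ be the incidence graph of $G$. Its vertices are the *elements* $V\cup E$, and the link between an edge $e$ and one of its ends has capacity $y_e$. Give each node weight $w(v)=1$ and each edge weight $w(e)=\min\{1,\rho y_e\}$.

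*Clusters.* The components of $B$ are the top *clusters*. For each cluster $C$, Proposition 6.3 gives a set $K$, called its *core*, and the components of $B[C\setminus K]$ are the child clusters. The cores partition the elements. Each element lies in at most $h=\lfloor\log_2N\rfloor+1$ clusters. Every outside neighbor of a cluster lies in the core of one of its ancestors.

*Routes.* Divide each core $K$ greedily into *bins* $K_1,\dots,K_r$ of weight at most two, all but the last having weight at least one. Then $r-1\le w(K)$. Choose independent *anchors* $z_1,\dots,z_r\in K$ with probabilities proportional to $w$. Given the anchors, draw the following paths independently:

- for each $a\in K_i$, a *route* from the distribution of $P_{az_i}$;
- for each $i<r$, a *spine path* from the distribution of $P_{z_iz_{i+1}}$.

These paths stay inside the cluster. The *load* of an element $u$ is the number of spine paths through $u$ plus the total weight of the elements whose routes contain $u$, taken over all clusters. By (6.4), its expectation is at most $2h\gamma w(u)$.

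The load splits into three sums of independent variables with values in $[0,2]$: one over the bins, one over the odd spine paths, and one over the even spine paths. By the Chernoff bound, with probability at least $7/8$ all loads are at most some $\Delta=O(\log^2N)$. The bound $\Delta$ does not depend on $\alpha$ or $\rho$.

*Pieces.* For each cluster $C$, form a graph $J_C$ from $B[C]$. For every link $ab$ with $a\in C$ and $b\notin C$, attach to $a$ a port that *represents* $b$, with the capacity of that link. Apply Proposition 6.2 to $J_C$, measuring capacities and masses in units of $\alpha/N$. In addition, treat every link of $B$ as a piece whose mass is its capacity.

Independently of the routes, draw a Poisson sample from the sum of all these measures. A family of pieces of mass $\mu$ is then missed with probability $e^{-\mu}$.

An element is *active* if it has weight one, is represented by a port of a drawn piece, or is an end of a drawn link. An edge $e$ is represented by at most $2h$ ports. By Proposition 6.2(b), we can choose $\rho=O(\log^4N)$ so that the pieces activating $e$ have mass at most $\rho y_e$. Then every element $a$ is active with probability at most $w(a)$.

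Let $\widehat F$ consist of the elements on the spine paths, on the routes of active elements, and in the drawn pieces. It contains all active elements, and in particular all nodes. Put $F=\widehat F\cap E$. Since activity is independent of the routes,
$$\Pr[e\in F]\le2h\gamma\,w(e)+O(h\log^4N)\,y_e=O(\log^6N)\,y_e.$$
Together with the factor $2\alpha$, this is the asserted bound.

*The effect of a failure set.* Fix routes and spine paths for which all loads are at most $\Delta$. Fix $W,s,t$ satisfying the hypothesis, and put $j=|W|$.

*Mark* the clusters that meet $W\cup\{s,t\}$. There are at most $h(j+2)$ of them. Let $Y$ be the union of their cores. Then $Y$ contains $W\cup\{s,t\}$, and the components of $B-Y$ are the maximal unmarked clusters.

An element of $Y\setminus W$ is *cut off* if its route meets $W$. The cut-off elements have total weight at most $\Delta j$. Discard those of weight less than one; they are edges of total $y$-value at most $\Delta j$. Partition the remaining elements of $Y\setminus W$ into *classes* as follows.

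- Each cut-off element of weight one forms a class by itself.
- In each marked cluster, break the sequence of bins wherever a spine path meets $W$. In each resulting run of bins, the elements outside $W$ that are not cut off form a class.

At most $\Delta j$ spine paths meet $W$, so there are at most $h(j+2)+2\Delta j$ classes. The classes do not depend on the Poisson sample. Any two active elements of one class are connected in $B[\widehat F\setminus W]$.

Color each class red or blue, with $s$ red and $t$ blue. Call a piece *crossing* if it is a link between a red and a blue element, or if it belongs to a maximal unmarked cluster and has ports representing both colors.

There is an $[s,t]$-flow of value $\alpha(j+1)$ in $B-W$. Decompose it into paths and drop those through discarded edges, which loses at most $\Delta j$. Each remaining path has a subpath from a red element to a blue element with no interior element in $Y$. This subpath is a single link, or it passes through one maximal unmarked cluster $C$ and gives a path between ports of $J_C$. By Proposition 6.2(c), the crossing pieces have total mass at least $(\alpha-\Delta)(j+1)$.

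Consequently, the probability that no crossing piece is drawn for some $W,s,t$ and some coloring is at most
$$\sum_{j\ge0}N^{j+2}\,2^{h(j+2)+2\Delta j}\,e^{-(\alpha-\Delta)(j+1)}.$$
This is at most $1/8$ for a suitable $\alpha=O(\log^2N)$.

Assume that this event does not occur, and suppose that $s$ and $t$ are nevertheless disconnected in $B[\widehat F\setminus W]$. Color a class red if it has an active element in the component of $s$, and blue otherwise. Then $s$ is red and $t$ is blue, so a crossing piece was drawn. It activates a red element and a blue element and connects them while avoiding $W$. The red element lies in the component of $s$. Hence so does the blue one, which contradicts the definition of the coloring. ∎

*Proof of Theorem 2.4.* Let $x$ be optimal for the relaxation of (2.1), and apply Theorem 6.1 to $y=(k+d)x$.

Consider a pair $s,t$ with $d_{st}\ge1$. Let $W$ consist of at most $k_{st}$ other nodes and at most $d_{st}-1$ edges. By (ii) and (iii), every $[s,t]$-cut of $G-W$ has $x$-weight at least one. Its $y$-weight is therefore at least $k+d\ge|W|+1$. By Menger's theorem, $F$ satisfies all rows (ii) with probability at least $3/4$. By Markov's inequality, with probability at least $1/4$ it does so at cost $O((k+d)\log^8N)\,c^Tx$.

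The theorem of Jain (2001) gives, in polynomial time, an edge set that satisfies (i) and costs at most $2c^Tx$. The union of the two sets is feasible.

For fixed $k$, the rows (i) and (ii) can be separated by polynomially many minimum cut computations. So the relaxation can be solved, and feasibility tested, in polynomial time. We repeat the sampling until it succeeds. ∎

For fixed $k\ge1$ our bounds do not meet. Up to logarithmic factors, the exponent of $d$ in the worst gap lies between $\max\{1/2,\,k/(k+2)\}$ and $1$. In particular, we do not know whether $\sqrt d$ is the correct order for one node failure.
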